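# Stretched-exponential settling of adaptive sliding-mode control in planar leaderless bearing-constrained formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants in the exponent, how much slower the adaptive sliding-mode formation law of Trinh, Nguyen, Tran and Pham can be than time-optimal control on three classes of formations. The setting is a planar, infinitesimally bearing rigid formation of $n$ single integrators, with matched disturbances bounded by $\beta$, equal initial gains $\gamma>\beta$, and a small initial error. Put $\kappa=2\gamma/(\gamma-\beta)$ and let $n/\log\kappa$ be large. The worst ratio of the settling time to the optimal time is $\exp\Theta(\sqrt{n\log\kappa})$ on lattice formations with a fixed, sufficiently large sensing range. The same holds on formations built by vertex additions with a fixed, sufficiently small angle margin. If a formation in the unit square is randomly perturbed by $\eta\in[e^{-n},n^{-3}]$, the ratio is $\exp O(\sqrt{n\log\kappa\log(1/\eta)})$ with probability $0.99$, and some formations attain this order under every perturbation. The lower bounds include the disturbance-free case and extend to the bearing-only law in the limit of small errors.

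## I. Introduction

A team of robots can hold a shape by regulating the directions between neighbors. Bearing rigidity theory identifies the shapes for which this is possible [2]. Sliding-mode laws suit the task because they reject bounded disturbances exactly and reach the shape in finite time. For a large team, one also needs to know how long this takes.

Trinh, Nguyen, Tran and Pham [1] gave such a law for leaderless formations, with one adaptive gain per edge. Once all gains exceed the disturbance bound, the proof of [1, Theorem 3.1(i)] bounds the settling time through the smallest positive eigenvalue of the bearing Laplacian. Estimates based on one extreme eigenvalue also appear in bearing-based tracking [3] and binary distance-based control [4]. Song, Liu and Feng [5] bound the rigidity eigenvalue by local angles when the formation is built by vertex additions. However, this eigenvalue can be exponentially small even on a lattice (Remark 4.1). The estimate of [1] then allows the law to be exponentially slower than necessary.

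With constant gains and no disturbance, the law is the gradient flow of a seminorm. Bungert, Burger, Chambolle and Novaga [6] bound the extinction time of such flows from below by a dual norm, which is the optimal time in our setting. Equality holds when the flow decomposes the initial state into nonlinear eigenvectors. Their general upper bound uses a Poincaré constant, so it again depends on the softest mode.

This paper shows that the worst-case loss is a stretched exponential for planar lattice formations, formations with an angle margin, and randomly perturbed formations. Throughout, the gains start above the disturbance bound and the initial error is small. A long delay requires many soft modes, and a determinant limits how many there can be. This gives the upper bounds (Theorems 3.1 and 3.2). A bounded-degree formation made of levers attains them (Theorems 4.1 and 4.2). While the law removes the error from one group of levers, it loads all the slower groups.

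Several ideas are borrowed. Counting small eigenvalues through an integer determinant is due to Lück [7]. Exponentially soft modes of lever chains are known in mechanics [8]. Geometrically spaced eigenvalues produce long gradient trajectories in [9]. The perturbation model follows smoothed analysis [10].

Section II formulates the problem. Sections III and IV give the upper and lower bounds, and Section V concludes. Two geometric lemmas are proved in the Appendix. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Problem formulation

### A. Bearing rigidity theory

Let $(\mathcal G,\mathbf p^*)$ be a planar formation with $n$ distinct points and $m$ edges. For an edge $k=(i,j)$, let $\mathbf g_k^*$ be the unit vector along $\mathbf p_j^*-\mathbf p_i^*$. Let $\boldsymbol\nu_k$ be a unit normal to it, and put $\mathbf n_k=\|\boldsymbol\nu_k\|_1\boldsymbol\nu_k$. Define $\mathbf R,\mathbf A\in\mathbb R^{m\times2n}$ by
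$$(\mathbf R\mathbf u)_k=\boldsymbol\nu_k^\top(\mathbf u_j-\mathbf u_i),\qquad(\mathbf A\mathbf u)_k=\mathbf n_k^\top(\mathbf u_j-\mathbf u_i).$$
Then $\|\mathbf A\mathbf u\|_1\ge\|\mathbf R\mathbf u\|$, and $\mathbf L=\mathbf R^\top\mathbf R$ is the bearing Laplacian.

The *trivial motions* are spanned by the translations and by $\mathbf r=\mathbf p^*-\mathbf 1_n\otimes\bar{\mathbf p}^*$, where $\bar{\mathbf p}^*$ is the centroid. Let $\Pi_0$ be the orthogonal projection onto them. We assume infinitesimal bearing rigidity, meaning that $\mathbf R$ has rank $N=2n-3$. With $\lambda_1\le\dots\le\lambda_N$ the positive eigenvalues of $\mathbf L$, set
$$S=\sum_{i=1}^N\max\{0,\log(1/\lambda_i)\}.$$

### B. Problem formulation

The agents obey $\dot{\mathbf p}_i=\mathbf u_i+\mathbf d_i$. With $\mathbf P_{\mathbf g}=\mathbf I-\mathbf g\mathbf g^\top$ and a componentwise sign, the law of [1] is
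$$\mathbf u_i=-\sum_{j\in\mathcal N_i}\gamma_{ij}\mathbf P_{\mathbf g_{ij}^*}\operatorname{sgn}\big(\mathbf P_{\mathbf g_{ij}^*}(\mathbf p_i-\mathbf p_j)\big),\qquad\dot\gamma_{ij}=k_\gamma\|\mathbf P_{\mathbf g_{ij}^*}(\mathbf p_i-\mathbf p_j)\|_1.\tag{1}$$
The disturbance is a trivial motion plus matched terms $\pm\mathbf P_{\mathbf g_k^*}\mathbf f_{1k}(t)$ at the two ends of each edge. Each $\mathbf f_{1k}$ is uniformly continuous, with $\|\mathbf f_{1k}\|_\infty\le\beta$.

In the plane, $\mathbf P_{\mathbf g_k^*}\operatorname{sgn}(s\boldsymbol\nu_k)=\mathbf n_k\operatorname{sgn}s$. Also $\mathbf P_{\mathbf g_k^*}\mathbf f_{1k}=f_k\mathbf n_k$, where $f_k$ ranges over $[-\beta,\beta]$. Along Filippov solutions, the formation error $\boldsymbol\delta=(\mathbf I-\Pi_0)\mathbf p$ therefore satisfies
$$\dot{\boldsymbol\delta}=\mathbf A^\top(\mathbf f-\mathbf y),\quad y_k\in\gamma_k\operatorname{Sgn}(q_k),\quad\dot\gamma_k=k_\gamma|q_k|,\quad\mathbf q=\mathbf A\boldsymbol\delta.\tag{2}$$
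Here $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$. We call the entries of edge vectors such as $\mathbf y$ *efforts*. Constant gains, $k_\gamma=0$, are allowed.

**Assumption 2.1.** All gains start at $\gamma>\beta\ge0$. With $\zeta=\gamma-\beta$, the initial error $\boldsymbol\delta_0\ne\mathbf0$ satisfies $k_\gamma\|\boldsymbol\delta_0\|^2\le2\zeta^2$.

Put $\kappa=2\gamma/\zeta\ge2$, and let $T$ be the first time at which $\boldsymbol\delta=\mathbf0$.

**Lemma 2.1.** Under Assumption 2.1, system (2) has a unique solution $(\boldsymbol\delta,\boldsymbol\gamma)$, and
$$\frac{d}{dt}\frac{\|\boldsymbol\delta\|^2}{2}\le-\zeta\|\mathbf A\boldsymbol\delta\|_1,\qquad\gamma\le\gamma_k(t)\le\gamma+\frac{k_\gamma\|\boldsymbol\delta_0\|^2}{2\zeta}.\tag{3}$$

*Proof.* The right-hand side of (2) is upper semicontinuous, with compact convex values and linear growth, so solutions exist [11]. The first inequality is $\mathbf q^\top(\mathbf f-\mathbf y)\le-\zeta\|\mathbf q\|_1$. Integrating it gives the gain bound. For two solutions, the derivative of $\frac12\|\boldsymbol\delta-\boldsymbol\delta'\|^2+\frac1{2k_\gamma}\|\boldsymbol\gamma-\boldsymbol\gamma'\|^2$ is
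$$\sum_k\big(y_kq_k'-\gamma_k|q_k'|+y_k'q_k-\gamma_k'|q_k|\big)\le0.$$
When $k_\gamma=0$, omit the gain term. ∎

Inequality (3) gives the estimate of [1], namely $T\le\|\boldsymbol\delta_0\|/(\zeta\sqrt{\lambda_1})$. As a benchmark, define
$$|\boldsymbol\delta|_*=\min\{\|\mathbf w\|_\infty:\mathbf A^\top\mathbf w=\boldsymbol\delta\},\qquad T^*=|\boldsymbol\delta_0|_*/\zeta.$$
This is the best settling time that a centralized controller can guarantee with efforts bounded by $\gamma$. Indeed, the input $-\gamma\boldsymbol\delta/|\boldsymbol\delta|_*$ decreases $|\boldsymbol\delta|_*$ at rate at least $\zeta$. Conversely, the disturbance $\beta\boldsymbol\delta_0/|\boldsymbol\delta_0|_*$ forces $|\boldsymbol\delta(t)|_*\ge|\boldsymbol\delta_0|_*-\zeta t$.

Let $W(\mathcal G,\mathbf p^*)$ be the supremum of $T/T^*$ over the admissible initial errors and disturbances. Translating or scaling $\mathbf p^*$ does not change $W$. For $0<\eta\le1/2$, we consider three classes.

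- **(C1) Lattice formations.** The coordinates are integers, and every edge has length at most $1/\eta$.
- **(C2) Formations with angle margin $\eta$.** In some ordering, the first two agents are adjacent. Every later agent has two earlier neighbors whose bearings make an angle with $|\sin|\ge\eta$. Further edges are arbitrary.
- **(C3) Perturbed formations.** The graph has some infinitesimally bearing rigid planar configuration. The target is an arbitrary $\mathbf p^0\in[0,1]^{2n}$ plus independent noise, uniform on $[-\eta,\eta]$, in each coordinate.

**Problem 2.1.** Find the worst-case order of $\log W$ in each class.

## III. Upper bounds on the settling time

We first bound $T/T^*$ by counting soft modes, and then estimate the count in each class.

### A. Effects of the soft modes

**Lemma 3.1.** Suppose that Assumption 2.1 holds and that $\mathbf L$ has $\mu$ eigenvalues in $(0,\sigma^2)$, where $\sigma>0$. Then
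$$1+\kappa T/T^*\le(1+\kappa n^2/\sigma)^2(1+\kappa)^{2\mu}.$$

*Proof.* Put $t_0=T^*/\kappa$ and $\mathbf e=\boldsymbol\delta/\|\boldsymbol\delta\|$ on $[0,T)$. By (3), $\|\mathbf f-\mathbf y\|_\infty\le2\gamma$, and
$$|\boldsymbol\delta(t)|_*\le\kappa\zeta(t+t_0),\qquad\int_t^T\|\mathbf A\mathbf e(s)\|_1\,ds\le\frac{\|\boldsymbol\delta(t)\|}{\zeta}.\tag{4}$$
Since $|\boldsymbol\delta(t)^\top\mathbf e(s)|\le|\boldsymbol\delta(t)|_*\|\mathbf A\mathbf e(s)\|_1$, it follows that
$$\int_t^T|\mathbf e(t)^\top\mathbf e(s)|\,ds\le\kappa(t+t_0).\tag{5}$$
The weight $1/(s+t_0)$ is decreasing. Hence, if $0\le\phi\le1$ and $\int_t^T\phi\le B$, then
$$\int_t^T\frac{\phi(s)\,ds}{s+t_0}\le\log\Big(1+\frac B{t+t_0}\Big).\tag{6}$$

Consider the positive semidefinite matrix
$$\mathbf Q=\int_0^T\frac{\mathbf e(t)\mathbf e(t)^\top}{t+t_0}\,dt,\qquad\theta=\operatorname{tr}\mathbf Q=\log(1+\kappa T/T^*).$$
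By (5) and (6),
$$\operatorname{tr}\mathbf Q^2=2\int_0^T\!\!\int_t^T\frac{(\mathbf e(t)^\top\mathbf e(s))^2}{(s+t_0)(t+t_0)}\,ds\,dt\le2\theta\log(1+\kappa).$$

Let $\Pi$ project onto the $\mu$ soft eigenvectors. As $\mathbf e\perp\ker\mathbf L$, we have $\|(\mathbf I-\Pi)\mathbf e\|\le\min\{1,\|\mathbf A\mathbf e\|_1/\sigma\}$. The rows of $\mathbf A$ have norm at most $2$, so $\|\boldsymbol\delta_0\|\le n^2|\boldsymbol\delta_0|_*$. Thus (4) and (6) give
$$\theta':=\operatorname{tr}((\mathbf I-\Pi)\mathbf Q)\le\log(1+\kappa n^2/\sigma).$$
By the Cauchy–Schwarz inequality,
$$\theta^2-2\theta\theta'\le(\operatorname{tr}\Pi\mathbf Q)^2\le\mu\operatorname{tr}\mathbf Q^2\le2\mu\theta\log(1+\kappa).$$
Divide by $\theta$ and exponentiate. ∎

**Theorem 3.1 (Spectral bound).** Under Assumption 2.1, every planar infinitesimally bearing rigid formation satisfies
$$W\le(1+\kappa n^2)^2\exp\sqrt{8S\log(1+\kappa)}.$$

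*Proof.* For $\sigma=e^{-s}$ with $s>0$, we have $\mu\le S/(2s)$. Lemma 3.1 gives
$$\log W\le2\log(1+\kappa n^2)+2s+\frac{S\log(1+\kappa)}s.$$
Take the infimum over $s$. ∎

### B. Lattice, angle-margin and perturbed formations

**Lemma 3.2.** If $\mathbf R$ has an $N\times N$ minor of absolute value $\Delta>0$, then $S\le2\log(1/\Delta)+2N$.

*Proof.* The singular values $s_i$ of the submatrix are termwise at most the positive singular values of $\mathbf R$. Also $\sum s_i^2\le2N$. Therefore
$$S\le\sum_i\max\{0,-\log s_i^2\}=-2\log\Delta+\sum_i\max\{0,\log s_i^2\}\le-2\log\Delta+2N.\quad∎$$

Write
$$\Phi=\sqrt{n\,\log\kappa\,\log(1/\eta)}.$$

**Theorem 3.2 (Upper bounds).** Let Assumption 2.1 hold, and let $n\ge\log\kappa$. Every infinitesimally bearing rigid formation in (C1) or (C2) with at most $n$ agents has $\log W\le C\Phi$. In (C3), for each $\varepsilon\in(0,1)$, we have $\log W\le C\Phi/\sqrt\varepsilon$ with probability at least $1-\varepsilon$.

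*Proof.* Multiply each row of $\mathbf R$ by the length of its edge. The entries become signed coordinate differences. Each $N\times N$ minor thus becomes an integer polynomial $D(\mathbf p^*)$, homogeneous of degree $N$.

In (C1), some $D(\mathbf p^*)$ is a nonzero integer, so $\Delta\ge\eta^N$.

In (C2), keep the $N$ edges of the ordering. Delete both columns of the first agent, and the column of the second agent in which the first edge has the smaller entry in absolute value. As in [5], the resulting matrix is block triangular. Hence $\Delta\ge2^{-1/2}\eta^{n-2}\ge\eta^N$.

In (C3), some $D$ is a nonzero polynomial, so the target is almost surely rigid. If $x$ is uniform on an interval of length $2\eta$, then $\mathbb E\log|x-z|\ge\log(\eta/e)$ for every $z\in\mathbb C$. Factor $D$ in its first variable, apply this inequality, and repeat with the leading coefficient. The process ends at a nonzero integer, and the degrees used sum to $N$. Thus $\mathbb E\log|D|\ge N\log(\eta/e)$. Edges have length at most $3$, so $\mathbb E\log(1/\Delta)\le N\log(3e/\eta)$.

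Lemma 3.2 now gives $S\le Cn\log(1/\eta)$ in the first two cases, and the same bound on $\mathbb ES$ in the third. Apply Theorem 3.1, with Markov's inequality in the third case. The prefactor is absorbed because $n\ge\log\kappa$. ∎

## IV. Formations that attain the bounds

### A. Proposed formation

Let $M$ and then $J_0$ be sufficiently large absolute integers. Fix integers $J\ge J_0$ and $b\ge1$. Let $\Lambda=2^h$ be the power of $4$ in $[200\kappa,800\kappa)$. The nominal formation consists of $J$ lever chains mounted on a frame.

*Ratios.* Chain $j$ has levers $i=0,1,\dots$. The ratio $\rho$ of each lever is a power of two in $[2,2^b]$. Choose a list of $a\le2+h/b$ ratios that begins with $2$ and has product $\sqrt\Lambda$. The first $2a$ levers of each chain use this list twice. The remaining ratios begin with $2$ and have product $\Lambda^{2(J+j)}$. This can be done with at most $\ell\le C(1+Jh/b)$ levers per chain.

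*Sliders.* Lever $i$ of chain $j$ consists of two agents, called sliders, at
$$\begin{aligned}U_{j,i}&=(4j+3,-i),&V_{j,i}&=U_{j,i}-(1,1)&&(i<a),\\U_{j,i}&=(4j,i-2a),&V_{j,i}&=U_{j,i}+(1,1)&&(i\ge a).\end{aligned}$$
The *links* are the diagonal edges $U_{j,i}V_{j,i}$ and the horizontal edges $V_{j,i}U_{j,i+1}$.

*Anchors.* A slider at $s$, in a lever of ratio $\rho$, comes with two anchor agents at
$$s+\tfrac1{2\rho}(1-\rho,1)\qquad\text{and}\qquad s+(0,\tfrac12).$$
One edge, the *rail*, joins a $U$-slider to its first anchor, or a $V$-slider to its second. An extra anchor $U_{0,0}$ lies at $s=(3,0)$.

*Couplings.* For $1\le j\le J$, coupling $j$ is the horizontal edge $U_{j-1,0}U_{j,2a}$, with normal $(0,1)$. We number these as edges $1,\dots,J$.

*Frame.* Take $M$ copies, called sheets, of the integer grid $|x|\le MJ$, $|y|\le M\ell$. Within each sheet, join horizontal, vertical and diagonal neighbors. Join every anchor associated with $s$ to the agents $s+(1,0)$ and $s+(1,1)$ of every sheet. Finally, shift sheet $k$ by $(k/(4M),0)$, for $k=1,\dots,M$. Each of these *frame edges* belongs to exactly one sheet.

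All positions are distinct, with coordinates in $(M2^{b+2})^{-1}\mathbb Z$. Edges have length at most $3$, degrees are at most $C$, and the number of agents satisfies
$$M^3J\le n\le CJ(1+Jh/b).\tag{7}$$
Call a target *admissible* if every agent is within $c_02^{-b}/n$ of its nominal position, where $c_0$ is a sufficiently small absolute constant.

### B. Effects of the levers and the frame

**Lemma 4.1.** Every admissible target has the following properties.

i. It has angle margin $c2^{-b}$, and so is infinitesimally bearing rigid.

ii. There are vectors $\mathbf v_j$, supported on the sliders of chain $j$, such that $\mathbf A\mathbf v_j$ equals $1$ on coupling $j$, equals $-\epsilon_j$ on coupling $j+1$, and vanishes elsewhere. Here $\epsilon_J=0$. With $\sigma_j=1/\|\mathbf v_j\|$, and for $j<J$,
$$\frac1{2\Lambda}\le\epsilon_j\le\frac2\Lambda,\qquad\frac{\sigma_{j+1}}{\sigma_j}\le\varsigma:=\frac2{\Lambda^2},\qquad\sigma_1\le\Lambda^{-2J}.$$

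iii. The entries $E_{jl}=\sigma_j\sigma_l\mathbf v_j^\top\Pi_0\mathbf v_l$ lie in $[1/(4n),18/n]$.

The proof is in Appendix A. The matrix $\mathbf E$ describes the recoil of the frame, which no leader holds in place. Its row sums are at most $1/2$. By the Neumann series, each principal submatrix of $\mathbf I-\mathbf E$ has a nonnegative inverse, with diagonal entries at least $1$ and row sums at most $2$.

Let $\mathcal X$ be the space of errors $\boldsymbol\delta=(\mathbf I-\Pi_0)\sum_jx_j\mathbf v_j$. Put $\xi_j=x_j/\sigma_j$ and $\pi_j=\mathbf v_j^\top\boldsymbol\delta$. With $x_0=0$,
$$q_j=x_j-\epsilon_{j-1}x_{j-1},\qquad\xi_j=\sigma_j\pi_j+(\mathbf E\boldsymbol\xi)_j,\tag{8}$$
and all other edge errors vanish. In particular, $\boldsymbol\pi$ determines $\boldsymbol\delta\in\mathcal X$.

The next lemma lets all edges other than the couplings stay in sliding mode.

**Lemma 4.2.** For every admissible target, there is a linear map $\mathcal T:\mathbb R^J\to\mathbb R^m$ such that $\mathbf w=\mathcal T\mathbf F$ satisfies
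$$w_j=F_j\ \ (j\le J),\qquad|w_k|\le0.9\|\mathbf F\|_\infty\ \ (k>J),\qquad\mathbf A^\top\mathbf w\in\mathcal X.$$

The proof is in Appendix B. By Lemma 4.1(ii), $\mathbf v_j^\top\mathbf A^\top\mathcal T\mathbf F=F_j-\epsilon_jF_{j+1}$.

### C. Settling-time analysis

**Theorem 4.1 (Slow settling).** Let $\gamma>\beta\ge0$ and $k_\gamma\ge0$. For every admissible target, there are a constant matched disturbance and arbitrarily small initial errors such that
$$T/T^*\ge\tfrac1{20}(1+\kappa/20)^{J-1}.$$

*Proof.* Rescale time so that $\gamma=1$. Then $\zeta=2/\kappa\in[400/\Lambda,1]$. Put $\omega=\zeta/100$. For $i<J$, Lemma 4.1 gives
$$3\varsigma<\omega,\qquad72\varsigma\le\epsilon_i\le\zeta/200.\tag{9}$$

Take $\mathbf f=\mathcal T(\beta\mathbf1)$. Start the clock at a small time $\tau>0$, with $\boldsymbol\delta_0\in\mathcal X$ defined by $\pi_i=\tau$ for all $i$. The equations $F_i-\epsilon_iF_{i+1}=\tau$ have a solution with $\|\mathbf F\|_\infty\le2\tau$. By Lemma 4.2, $|\boldsymbol\delta_0|_*\le2\tau$, so $T^*\le\kappa\tau$.

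We construct the solution in $J$ stages. Stage $j$ begins at a time $t_j$, with $t_1=\tau$, at which
$$x_i=0\ \ (i<j),\qquad\pi_j\ge t_j/4,\qquad\pi_i\ge t_j/2\ \ (i>j).\tag{10}$$
During the stage, keep $x_i=0$ for $i<j$. For $i\ge j$, follow a solution of
$$\dot\pi_i=F_i-\epsilon_iF_{i+1},\quad F_i=\beta-Y_i,\quad Y_i\in\gamma_i\operatorname{Sgn}(q_i),\quad\dot\gamma_i=k_\gamma|q_i|.\tag{11}$$
Such a solution exists as in Lemma 2.1. The stage ends at the first time $t_{j+1}$ at which $x_j=0$.

Since $\frac{d}{dt}\frac12\|\boldsymbol\delta\|^2=\sum_{i\ge j}x_i\dot\pi_i=\sum_{i\ge j}q_iF_i$, the bounds (3) hold here too. For small $\tau$, all gains therefore lie in $[1,1+\zeta/10]$, and $-1.1\zeta\le F_i\le2$. Consequently, for $i\ge j$,
$$-2\zeta\le\dot\pi_i\le3,\qquad q_i<0\Rightarrow\dot\pi_i\ge\tfrac12,\qquad q_i>0\Rightarrow\dot\pi_i\le-\tfrac\zeta2.\tag{12}$$
In particular, $|\pi_i|\le3t$.

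*Step 1: the stage solves (2).* Inverting (8) on the indices $i\ge j$ gives $\|\dot{\boldsymbol\xi}\|_\infty\le6\sigma_j$. For $i<j$, it follows that
$$|\dot\pi_i|=|(\mathbf E\dot{\boldsymbol\xi})_i|/\sigma_i\le3\varsigma.$$
Define $F_i=\dot\pi_i+\epsilon_iF_{i+1}$ for $i=j-1,\dots,1$. By (9), $|F_i|\le\zeta$. Thus $Y_i=\beta-F_i$ lies in $[-1,1]$, which is permitted because $q_i=0$.

Set $\mathbf y=\mathcal T\mathbf Y$. Outside the couplings, the edge errors vanish and $|y_k|\le0.99$. The vectors $\dot{\boldsymbol\delta}$ and $\mathbf A^\top(\mathbf f-\mathbf y)$ both lie in $\mathcal X$ and have the same inner products with every $\mathbf v_i$. Hence they are equal.

*Step 2: two sign rules.* Inverting (8) also shows that $\xi_j$ differs from $K\sigma_j\pi_j$, for some $K\ge1$, by at most $3\varsigma\sigma_jt$. Therefore
$$|\pi_j|\ge\omega t\ \Rightarrow\ x_j\pi_j>0.\tag{13}$$
Next, suppose that $\boldsymbol\xi\ge0$ and $\pi_i\ge\omega t$ for some $j\le i<J$. Lemma 4.1(iii) gives $(\mathbf E\boldsymbol\xi)_{i+1}\le72(\mathbf E\boldsymbol\xi)_i$. By (8) and (9),
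$$x_{i+1}\le3\varsigma^2\sigma_i^2t+72\varsigma\sigma_i(\mathbf E\boldsymbol\xi)_i<\epsilon_ix_i,\quad\text{so}\quad q_{i+1}<0.\tag{14}$$

*Step 3: length of the stage.* By (10) and (13), $q_j=x_j>0$ until the stage ends. Thus $\dot\pi_j\le-\zeta/2$, while $\pi_j>-\omega t$. So the stage is finite. By (13), there is a first time $s<t_{j+1}$ at which $\pi_j(s)=\omega s$. From (12),
$$\omega s\ge t_j/4-2\zeta(s-t_j).$$
Hence
$$\frac{t_{j+1}}{t_j}\ge\frac{1/4+2\zeta}{2.01\,\zeta}\ge1+\frac1{10\zeta}=1+\frac\kappa{20}.\tag{15}$$
For $t\in[s,t_{j+1}]$, we have $-\omega t\le\omega s-\zeta(t-s)/2$, so
$$t-s\le0.04\,t.\tag{16}$$

*Step 4: the slower chains stay loaded.* Consider the maximal initial part of the stage on which $\pi_i\ge t/4$ for all $i>j$. Since $\xi_j\ge0$, inverting (8) on the indices $i>j$ gives $\boldsymbol\xi\ge0$ there.

By (12) and (14), $\pi_i\ge t/2$ for $i\ge j+2$, and $\pi_{j+1}\ge t/2$ up to time $s$. After time $s$, (16) gives
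$$\pi_{j+1}(t)\ge s/2-2\zeta(t-s)\ge0.4\,t.$$
These bounds exceed $t/4$ strictly, so that initial part is the whole stage. This proves (10) for $j+1$.

By Lemma 2.1, the stages form the unique solution of (2). Its error is nonzero before $t_{J+1}$. Thus (15) gives $T\ge((1+\kappa/20)^J-1)\tau$. Together with $T^*\le\kappa\tau$, this proves the claim. ∎

The error norm never increases, so these trajectories are collision-free for small $\tau$. We can now answer Problem 2.1.

**Theorem 4.2 (Matching lower bounds).** There are absolute constants $c_1,C_1>0$ with the following property. Let $\gamma>\beta\ge0$, $k_\gamma\ge0$, $n\ge C_1\log\kappa$ and $e^{-n}\le\eta\le c_1$.

i. Each of (C1) and (C2) contains an infinitesimally bearing rigid formation with at most $n$ agents, degrees at most $C_1$, and $\log W\ge c_1\Phi$.

ii. If also $\eta\le n^{-3}$, there is an instance of (C3), with the same size and degree bounds, in which $\log W\ge c_1\Phi$ for every value of the noise.

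*Proof.* Take $b=\lfloor\frac14\log_2(1/\eta)\rfloor$ and $J=\lfloor c\sqrt{nb/h}\rfloor$ with $c$ small. Since $1\le b\le n$, inequality (7) gives at most $n$ agents. A large $C_1$ makes $J$ as large as required. As $\log(1+\kappa/20)\ge\frac1{20}\log\kappa$, Theorem 4.1 gives $\log W\ge c\Phi$ for every admissible target.

For small $\eta$, the nominal formation has angle margin $c2^{-b}\ge\eta$. Scaling it by $M2^{b+2}$ gives integer coordinates and edge lengths at most $3M2^{b+2}\le1/\eta$. This proves (i).

For (ii), the nominal formation has diameter at most $Cn$. After scaling it into the unit square, the admissible radius is at least $c2^{-b}n^{-2}\ge c\eta^{11/12}\ge2\eta$. ∎

**Remark 4.1.** Consider the same construction with a single chain of $\ell$ levers of ratio $2$. After scaling, it is a lattice formation with bounded edge lengths and $O(\ell)$ agents. The computation in Appendix A gives $\|\mathbf A\mathbf v_1\|=1$ and $\|(\mathbf I-\Pi_0)\mathbf v_1\|\ge2^{\ell-h-1}$. For fixed $\kappa$ and large $\ell$, therefore, $\lambda_1\le e^{-cn}$. When $\boldsymbol\delta_0$ is a multiple of a row of $\mathbf A$, the estimate of [1] is at least $e^{cn}T^*$. Theorem 3.2 gives $T\le e^{O(\sqrt n)}T^*$.

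### D. The bearing-only law

In terms of the measured bearings $\mathbf g_{ij}$, the law of [1, Section IV] is
$$\mathbf u_i=-\sum_{j\in\mathcal N_i}\gamma_{ij}\mathbf P_{\mathbf g_{ij}}\operatorname{sgn}(\mathbf P_{\mathbf g_{ij}}\mathbf g_{ij}^*),\qquad\dot\gamma_{ij}=k_\gamma\|\mathbf P_{\mathbf g_{ij}}\mathbf g_{ij}^*\|_1.\tag{17}$$
Its matched disturbances are $\pm\mathbf P_{\mathbf g_k}\mathbf f_{1k}$.

**Corollary 4.1.** Take an admissible target, with the error $\boldsymbol\delta_0$ and the disturbance given by Theorem 4.1 for constant gains. Start (17) at $\mathbf p^*+\varepsilon\boldsymbol\delta_0$ with all gains equal to $\gamma$. Let $T_\varepsilon$ be the first time at which a Filippov solution attains all desired bearings. Then
$$\liminf_{\varepsilon\to0^+}\frac{T_\varepsilon}{|\varepsilon\boldsymbol\delta_0|_*/\zeta}\ge\tfrac1{20}(1+\kappa/20)^{J-1}.$$

*Proof.* Put $\boldsymbol\delta^\varepsilon(t)=(\mathbf p(\varepsilon t)-\mathbf p^*)/\varepsilon$. On bounded time intervals these functions are uniformly Lipschitz, the gains tend to $\gamma$, and $\mathbf g_k\to\mathbf g_k^*$. Since $\mathbf P_{\mathbf g_{ij}}(\mathbf p_j-\mathbf p_i)=\mathbf0$, the vector $\mathbf P_{\mathbf g_{ij}}\mathbf g_{ij}^*$ is a positive multiple of $\mathbf P_{\mathbf g_{ij}}(\boldsymbol\delta_i^\varepsilon-\boldsymbol\delta_j^\varepsilon)$.

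Upper semicontinuous inclusions with compact convex values are closed under uniform limits of solutions [11]. Every limit of $\boldsymbol\delta^\varepsilon$ therefore solves (2) with constant gains. By uniqueness, $\boldsymbol\delta^\varepsilon$ converges to the solution in Theorem 4.1. For each $T'<T$ and all small $\varepsilon$, it follows that $\mathbf A\boldsymbol\delta^\varepsilon\ne\mathbf0$ on $[0,T']$. ∎

## V. Conclusions

For planar formations with small initial errors and equal initial gains above the disturbance bound, the worst-case loss of the law (1) against time-optimal control is $\exp\Theta(\sqrt{n\log\kappa\log(1/\eta)})$. This holds in the parameter ranges of Theorem 4.2, whether $\eta$ measures lattice resolution, angle margin or random perturbation. For a fixed sensing range or angle margin and fixed $\kappa$, the exponential factor allowed by [1] thus improves to $e^{O(\sqrt n)}$, and the order of this exponent is optimal.

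The constants are not optimized. The lower bounds concern exact settling under (1) and (17). Whether another distributed law with the same effort limits has only a polynomial loss remains open.

## References

[1] M. H. Trinh, C. Nguyen, Q. V. Tran and T. V. Pham, "Adaptive stabilization of a leaderless bearing-constrained formation with disturbances," arXiv:2609.06355, 2026.

[2] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] D. V. Vu and M. H. Trinh, "Decentralized sliding-mode control laws for the bearing-based formation tracking problem," arXiv:2110.05153, 2021.

[4] Z. Sun, H. Garcia de Marina, B. D. O. Anderson and M. Cao, "Quantization effects and convergence properties of rigid formation control systems with quantized distance measurements," arXiv:1808.04161, 2018.

[5] Z. Song, L. Liu and G. Feng, "Singular configuration analysis and rigidity margin acquisition for bearing-only formation tracking," arXiv:2612.07041, 2026.

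[6] L. Bungert, M. Burger, A. Chambolle and M. Novaga, "Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals," arXiv:1901.06979, 2019.

[7] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, vol. 4, 1994.

[8] C. L. Kane and T. C. Lubensky, "Topological boundary modes in isostatic lattices," *Nature Physics*, vol. 10, 2014.

[9] C. Gupta, S. Balakrishnan and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

[10] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[11] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988, §§7–8.

## Appendix

### A. Proof of Lemma 4.1

i. Build the first sheet by adding triangles, and attach all anchors to it. In each other sheet, attach two adjacent agents to the two anchors of $U_{1,0}$, and continue by triangles. All sines so far are at least $c$.

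Then add the chains in order. Attach $U_{j,2a}$ by its rail and coupling $j$. Proceed along the chain in both directions, attaching each slider by its rail and one link. These sines are at least $c2^{-b}$. An admissible perturbation turns each edge by $O(c_02^{-b}/n)$, so the bounds persist. The minor used for (C2) in Theorem 3.2 is then nonzero, which gives rigidity.

ii. In the nominal formation, displace the two sliders of a lever of ratio $\rho$ by
$$\alpha(1-\rho,1)\qquad\text{and}\qquad(0,\rho\alpha).$$
Both displacements are along the rails, and their difference is parallel to $(1,1)$. The horizontal link passes the amplitude $\rho\alpha$ to the next lever. Normalize $\alpha=1$ at $U_{j,2a}$. Then $\alpha=1/\Lambda$ at $U_{j,0}$, so $\epsilon_j=1/\Lambda$ for $j<J$.

The last slider moves by $H_j=\Lambda^{2(J+j)}$. As every ratio is at least $2$,
$$H_j\le\|\mathbf v_j\|\le\sqrt{8/3}\,H_j,\qquad\sum_s\|(\mathbf v_j)_s\|\le4H_j.\tag{18}$$

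After a perturbation, again move each slider along its rail. The ratio of the displacement lengths at the two ends of a link is a quotient of sines, each at least $c2^{-b}$. It changes by a factor $1+O(c_0/n)$. Over the whole chain, each displacement therefore has relative error $O(c_0)$. This proves (ii) for small $c_0$.

iii. Put $\mathbf m_j=\sigma_j\sum_s(\mathbf v_j)_s$. Then
$$E_{jl}=\frac{\mathbf m_j^\top\mathbf m_l}n+\frac{(\sigma_j\mathbf v_j^\top\mathbf r)(\sigma_l\mathbf v_l^\top\mathbf r)}{\|\mathbf r\|^2}.$$
Nominally, every displacement has a nonpositive first coordinate and a positive second coordinate. So (18) gives $\mathbf m_j^\top\mathbf m_l\in[3/8,16]$. After a perturbation, this product lies in $[1/3,17]$.

Every slider is within $C(J+\ell)$ of the centroid, while the sheets give $\|\mathbf r\|^2\ge cnM^2(J+\ell)^2$. These constants do not depend on $M$. The second term is thus at most $C/(nM^2)$ in absolute value, and (iii) follows for large $M$. ∎

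### B. Proof of Lemma 4.2

For this proof only, add a *brace* from each slider to its other anchor. Let $\mathcal G^+$ consist of the frame edges, rails and braces, and let $\mathbf A_+$ be its matrix. Extend $\mathbf A$ to include the braces. We construct efforts that vanish on them.

*Step 1: patches.* A patch consists of an $11\times11$ block of one sheet, the anchors joined twice to that block, and their sliders, with the induced edges of $\mathcal G^+$. It has bounded size and angle margin $c$. By Lemma 3.2 and the minor used for (C2), its least positive singular value is at least $c$, independently of $M$.

Suppose that $\|\mathbf A_+\mathbf z\|\le1$. On each patch, $\mathbf z$ is within $C$ of a trivial motion. Any two patches are connected by $O(n)$ patches, with consecutive ones sharing two agents at distance at least $c$. The trivial motions of consecutive patches then differ by $O(n)$ at every agent of the formation. Hence $\mathbf z$ is within $Cn^3$ of a single trivial motion in Euclidean norm. So $\mathcal G^+$ is rigid, with least positive singular value at least $cn^{-3}$.

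*Step 2: local self-stresses.* Let $e$ be a link or a coupling. Its ends lie in a common patch of each sheet. Its row of $\mathbf A$ annihilates trivial motions, so it is a combination of the rows of that patch, with bounded coefficients.

Averaging over the $M$ sheets gives a vector $\boldsymbol\psi^e$, supported on $\mathcal G^+\cup\{e\}$, with $\mathbf A^\top\boldsymbol\psi^e=\mathbf0$ and $\psi_e^e=1$. A frame edge $k$ belongs to one sheet and to boundedly many of the chosen patches. Thus
$$\sum_e|\psi_k^e|\le C/M,\tag{19}$$
with $C$ independent of $M$.

*Step 3: definition of $\mathcal T$.* Given $\mathbf F$, let $\mathbf z\in\mathcal X$ satisfy $\mathbf v_j^\top\mathbf z=F_j-\epsilon_jF_{j+1}$ for all $j$. Let $\mathbf w^0$ be the least-norm solution of $\mathbf A_+^\top\mathbf w^0=\mathbf z$. Set
$$\mathbf w=\mathbf w^0+\sum_ew_e\boldsymbol\psi^e,$$
with $w_e=F_j$ on coupling $j$. For any choice of link efforts, $\mathbf A^\top\mathbf w=\mathbf z$.

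Choose the link efforts successively along each chain, starting at $U_{j,0}$. At each slider except the last, the rail and the outgoing link have independent normals. Their efforts can therefore be chosen so that the equation at that slider holds without the brace. The rail and the brace also have independent normals, so the brace effort in $\mathbf w$ is then zero.

At the last slider, take the inner product of $\mathbf A^\top\mathbf w=\mathbf z$ with $\mathbf v_j$. The coupling terms account for all of $\mathbf v_j^\top\mathbf z$. What remains is a nonzero multiple of the last brace effort, which must therefore vanish. This defines a linear map $\mathcal T\mathbf F=\mathbf w$.

*Step 4: effort bounds.* Let $\|\mathbf F\|_\infty\le1$. By (8), $\|\mathbf z\|\le C\sigma_1$, so $\|\mathbf w^0\|\le Cn^3\Lambda^{-2J}$. By (7), both are as small as desired when $J_0$ is large.

First take the nominal geometry and omit $\mathbf z$ from the slider equations. At a $U$-slider,
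$$(0,1)=\frac1\rho(-1,1)+\frac{1+(\rho-1)^2}{\rho^2}\,\mathbf n_{\rm rail},\qquad\mathbf n_{\rm rail}=\frac{\rho\,(1,\rho-1)}{1+(\rho-1)^2}.$$
Thus a unit effort on a horizontal edge produces effort $1/\rho$ on the diagonal link and at most $1$ on the rail, in absolute value. Both equal $1/2$ when $\rho=2$. At a $V$-slider, $(-1,1)=(0,1)-(1,0)$, so the outgoing link and the rail carry the incoming magnitude.

Levers $0$ and $2a$, where the couplings act, have ratio $2$. All link and rail efforts are therefore at most $1/2$ before lever $2a$, and at most $(1+1/2)/2=3/4$ from there on.

A rail and an outgoing link nominally meet at an angle of at least $\pi/4$. Restoring the perturbation and $\mathbf z$ changes the coefficients above by $O(c_0)$ and adds $O(\sigma_1)$ at each slider. Each lever still contracts the link effort by a factor at most $0.51$, so these errors sum geometrically. For small $c_0$ and large $J_0$, all link and rail efforts are at most $0.9$. Finally, (19) bounds each frame effort by $\|\mathbf w^0\|+C/M\le0.9$. ∎
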